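# Stationary points in the identification of matrix parameters: a sharp contrast bound in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear finite element approximation of a least squares problem for a diffusion matrix with eigenvalues in $[a,b]$. The misfit and the Tikhonov term are measured in $L^2$, and the regularization parameter is fixed. Global discrete minimizers are known to converge strongly along subsequences. We ask whether the same holds for stationary points, which are what a descent method approximates. In two dimensions it holds for all data and all regular mesh families if and only if $b\le 9a$. For every $b>9a$ we construct data, quasi-uniform meshes and strict local minimizers that have no strongly convergent subsequence and whose discrete H-limits are not stationary. In higher dimensions we prove convergence along subsequences for one measurement if $b\le 9a$, and for any number of measurements if $b\le 2a$.

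**Mathematics Subject Classification (2020):** 49J45, 49K20, 65N21, 65N30

**Keywords:** Parameter identification, stationary points, H-convergence, variational discretization, Young measures, spurious local minima.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded polyhedral Lipschitz domain. We are concerned with recovering the matrix $A$ in

$$-\operatorname{div}(A\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega\tag{1.1}$$

from interior measurements. Given $0<a<b$, let $K$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[a,b]$, and let $\mathcal M$ be the set of measurable maps $\Omega\to K$. For $A\in\mathcal M$ and $g\in H^{-1}(\Omega)$ we write $T(A,g)\in H^1_0(\Omega)$ for the weak solution of (1.1).

Let $(\mathcal T_h)$ be a regular, that is conforming and shape-regular, family of triangulations. The linear finite element spaces are $X_h\subset H^1_0(\Omega)$, and $T_h(A,g)\in X_h$ is the Galerkin solution. For data $(z^{(i)},f^{(i)})\in L^2(\Omega)\times H^{-1}(\Omega)$, $1\le i\le N$, and $\gamma>0$ consider

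$$(P)\qquad\min_{A\in\mathcal M}J(A):=\frac12\sum_{i=1}^N\|T(A,f^{(i)})-z^{(i)}\|^2+\frac\gamma2\|A\|^2 .$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$, and matrices carry the Frobenius inner product. Replacing $T$ by $T_h$ gives the functional $J_h$ and the problem $(P_h)$.

Deckelnick and Hinze [5] proved that global minimizers of $J_h$ converge in $L^2$, along subsequences, to global minimizers of $J$. Their proof rests on a comparison of minimal values. However, $J_h$ is in general not convex, and their projected steepest descent method only drives the residual of the optimality condition to zero. We ask whether the convergence theorem remains true for the points that such a method produces.

For $A\in\mathcal M$ let $y_h^{(i)}=T_h(A,f^{(i)})$ and $p_h^{(i)}=T_h(A,y_h^{(i)}-z^{(i)})$ be the states and adjoint states. Write $\xi\otimes\eta=\frac12(\xi\eta^\top+\eta\xi^\top)$. Let $P_K$ be the orthogonal projection onto $K$, which truncates eigenvalues to $[a,b]$. The residual is

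$$r_h(A):=\Big\|A-P_K\Big(A-\gamma A+\sum_{i=1}^N\nabla y_h^{(i)}\otimes\nabla p_h^{(i)}\Big)\Big\| .$$

We call $A$ *stationary* for $(P_h)$ if $r_h(A)=0$. This is the first order condition of [5], and it is equivalent to

$$A=P_K\Big(\frac1\gamma\sum_{i=1}^N\nabla y_h^{(i)}\otimes\nabla p_h^{(i)}\Big)\quad\text{a.e. in }\Omega.\tag{1.2}$$

The residual $r(A)$ and stationarity for $(P)$ are defined in the same way with $T$.

The answer depends on the contrast $b/a$. Consider the condition

$$b\le 2a,\qquad\text{or}\qquad b\le9a\ \text{ and }\ (n=2\text{ or }N=1).\tag{C}$$

Theorem 3.1 shows that under (C) every sequence with $h\to0$ and $r_h(A_h)\to0$ has a subsequence that converges in $L^2$ to a stationary point of $(P)$. No further assumption on the data or on $\gamma$ is needed.

Theorem 4.7 shows that for $n=2$ the constant $9$ cannot be improved, even for $N=1$ and for strict local minimizers. The example works for every $\gamma>0$. Its data lie within $O(\gamma)$ of attainable data, and its local minimizers satisfy a quadratic growth condition with a constant independent of $h$.

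We now describe earlier work. The discrete H-convergence used in [5] goes back to Eymard and Gallouët [9]. Convergence and rates for global minimizers with vanishing regularization are obtained in [6]. Hinze and Quyen [13] use a convex energy functional instead of least squares, so that the present question does not arise. Simon and Wollner [19] upgrade H-convergence of optimal matrix coefficients to strong convergence for an obstacle problem, again through optimal values. For scalar design variables, limit points of stationary points of finite volume schemes are studied in [8]. Papadopoulos [16] shows that, with a filter or a gradient penalty, isolated local minimizers are approximated by suitably chosen discrete ones. Mesh-scale oscillations of low order elements are familiar in topology optimization as checkerboards [7]. We know of no earlier compactness theorem for stationary points of $(P)$ or $(P_h)$, and of no earlier counterexample.

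Our convergence proof follows Tartar's scheme [20] of showing that a Young measure is a Dirac mass. Guerra and Tione [12] prove compactness results of this type for a class of polyconvex energies. Critical points of elliptic integrals can behave far worse than minimizers, as Müller and Šverák [15] showed. Working with the sum and difference of state and adjoint state is a classical device in optimal design, see [4]. The new ingredients here are the inequalities (2.6) and (2.7), which produce the number 9, and the construction in Section 4.

## 2 A rigidity result

For $F=(U,V)$, where $U$ and $V$ are matrices with $n$ rows, put

$$M(F):=UU^\top-VV^\top,\qquad\mathcal A(F):=P_K(M(F)),\qquad\Sigma(F):=\mathcal A(F)F .$$

Given states and adjoint states, continuous or discrete, we set

$$u^{(i)}=\tfrac12(y^{(i)}+\gamma^{-1}p^{(i)}),\qquad v^{(i)}=\tfrac12(y^{(i)}-\gamma^{-1}p^{(i)}),\qquad w=(u^{(1)},\dots,u^{(N)},v^{(1)},\dots,v^{(N)}).\tag{2.1}$$

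Let $\nabla w\in\mathbb R^{n,2N}$ have the gradients of the components as its columns. Then (1.2) reads $A=\mathcal A(\nabla w)$.

If $U$ and $V$ are single columns, we always write $\xi=U+V$ and $\eta=U-V$. The largest eigenvalue of $M(F)=\xi\otimes\eta$ is

$$\ell=\tfrac12(\xi\cdot\eta+|\xi||\eta|)\ge0,$$

and the others are nonpositive. If $e$ is a unit eigenvector for $\ell$, then

$$\mathcal A(F)=aI+\mu(\ell)ee^\top,\qquad\mu(\ell):=\max\{0,\min\{\ell,b\}-a\}.\tag{2.2}$$

For $\ell>0$ the line spanned by $e$ bisects the angle between $\xi$ and $\eta$.

**Proposition 2.1.** *Assume (C). Let $\nu$ be a probability measure on $\mathbb R^{n,2N}$ with finite second moment. Denote integration with respect to $\nu$ by $\mathbb E$, and put $\bar F=\mathbb EF$, $F'=F-\bar F$. Suppose that for all $c,\tilde c\in\mathbb R^{2N}$ and all skew-symmetric $Z\in\mathbb R^{n,n}$*

$$\mathbb E[\mathcal A(F)Fc\cdot F'c]\le0,\tag{2.3}$$

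$$\mathbb E[F'c\cdot ZF'\tilde c]=0.\tag{2.4}$$

*Then $\nu$ is a Dirac mass.*

*Proof.* It suffices to show that $A:=\mathcal A(F)$ is constant $\nu$-a.e., since (2.3) then gives $a\,\mathbb E|F'c|^2\le0$.

*Step 1: Normalization.* If $\bar Fc=0$, then $Fc=0$ a.e. by (2.3). Hence $F=F\bar F^+\bar F$, where $\bar F^+$ is the pseudoinverse. Choose orthonormal coordinates in which $M(\bar F)=\sum_jm_je_je_j^\top$, and put $c_j=|m_j|^{1/2}\bar F^+e_j$. If $m_j\neq0$, then $e_j$ lies in the range of $\bar F$. Therefore

$$M(F)=\sum_{m_j\ne0}\operatorname{sign}(m_j)(Fc_j)(Fc_j)^\top,\qquad\bar Fc_j=|m_j|^{1/2}e_j .$$

From now on $U$ and $V$ denote the matrices with columns $Fc_j$ for $m_j>0$ and for $m_j<0$, respectively. We still have $A=\mathcal A(U,V)$, and (2.3), (2.4) apply to these columns. In addition $\bar U^\top\bar V=0$. If $U$ has no columns, then $A=aI$ and we are done.

*Step 2: A general estimate.* Let $\bar A=P_K(\bar U\bar U^\top)$, $B=A-aI$ and $\bar B=\bar A-aI$. Then $\bar B\bar V=0$. Since $P_K$ is a projection onto a convex set,

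$$\begin{aligned}|A-\bar A|^2&\le(A-\bar A)\cdot(UU^\top-VV^\top-\bar U\bar U^\top)\\&=2(AU-\bar A\bar U)\cdot U'-(A+\bar A)U'\cdot U'-BV\cdot V+\bar BV'\cdot V' .\end{aligned}$$

The first two terms have nonpositive mean by (2.3). From $0\le B\le(b-a)I$ we get

$$-BV\cdot V\le2BV\cdot V'+BV'\cdot V'\le2AV\cdot V'-2aV\cdot V'+(b-a)|V'|^2 .$$

Using (2.3) again, we arrive at

$$\mathbb E|A-\bar A|^2\le2(b-2a)\,\mathbb E|V'|^2.\tag{2.5}$$

This finishes the proof if $b\le2a$ or if $V$ has no columns.

*Step 3: The indefinite case.* It remains to treat $b\le9a$ with $n=2$ or $N=1$, when both $U$ and $V$ are present. Then $M(\bar F)$ has rank two. Thus $U,V$ are single columns with $\bar U=\sigma e_1$, $\bar V=\tau e_2$ and $\sigma,\tau>0$. Put

$$s=\frac{\sigma^2}{\sigma^2+\tau^2}\in(0,1),\qquad\bar\mu=\mu(\sigma^2)\le8a .$$

Since $(e\cdot U)^2=\ell+(e\cdot V)^2$, we have

$$2(e\cdot U)(e\cdot U')\ge(e\cdot U)^2-(e\cdot\bar U)^2\ge\ell-\sigma^2+(e\cdot V)^2+\sigma^2(e\cdot e_2)^2 .$$

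We add $8s(e\cdot V)(e\cdot V')$ and complete the square, using $s^2\tau^2/\sigma^2=s(1-s)$. This gives

$$\begin{aligned}&2(e\cdot U)(e\cdot U')+8s(e\cdot V)(e\cdot V')\\&\qquad\ge\ell-\sigma^2+\Big(\sigma\,e\cdot e_2-\frac{4s\tau}\sigma\,e\cdot V\Big)^2+(1-4s)^2(e\cdot V)^2\ \ge\ \ell-\sigma^2 .\end{aligned}\tag{2.6}$$

Next, let

$$R=(2s-1)I+2\sqrt{s(1-s)}\,(e_2e_1^\top-e_1e_2^\top).$$

On the plane spanned by $e_1,e_2$ this is a rotation by an angle in $(0,\pi)$, and $R\bar\eta=\bar\xi$. On the orthogonal complement it is multiplication by $2s-1\in(-1,1)$. Hence $\ell\ge\frac12\xi\cdot(I+R)\eta$. We have $\frac12\bar\xi\cdot(I+R)\bar\eta=\sigma^2$, and the symmetric part of $\frac12(I+R)$ is $sI$. So (2.4) yields

$$\mathbb E[\ell-\sigma^2]\ge s\,\mathbb E[\xi'\cdot\eta']=s\,\mathbb E|U'|^2-s\,\mathbb E|V'|^2.\tag{2.7}$$

Combining (2.3), (2.2), (2.6) and (2.7), we find

$$\begin{aligned}0&\ge2\,\mathbb E[AU\cdot U']+8s\,\mathbb E[AV\cdot V']\\&\ge2a\,\mathbb E|U'|^2+8as\,\mathbb E|V'|^2+\mathbb E[\mu(\ell)(\ell-\sigma^2)]\\&\ge(2a+s\bar\mu)\,\mathbb E|U'|^2+s(8a-\bar\mu)\,\mathbb E|V'|^2+\mathbb E[(\mu(\ell)-\bar\mu)(\ell-\sigma^2)].\end{aligned}\tag{2.8}$$

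The last term is nonnegative because $\mu$ is nondecreasing. If $\bar\mu<8a$, then $U'=V'=0$ a.e., and $A$ is constant.

*Step 4: The endpoint $\bar\mu=8a$.* Equality holds throughout (2.8). Thus, almost everywhere, $U=\sigma e_1$ and $\mu(\ell)=\bar\mu$. In particular $\ell>0$ and $\xi,\eta\ne0$.

Equality in (2.7) means $\xi\cdot R\eta=|\xi||\eta|$ a.e. Hence $\eta$ lies in the plane of $e_1,e_2$, and $\xi$ is a positive multiple of $R\eta$. Taking determinants in this plane gives $2\sigma\,V\cdot e_2=\det(\eta,\xi)>0$.

Equality in (2.6) and the second component of $M(F)e=\ell e$ give

$$\sigma^2\,e\cdot e_2=4s\tau\,e\cdot V,\qquad\ell\,e\cdot e_2=-(V\cdot e_2)\,e\cdot V .$$

Therefore $e\cdot V=0$, and then $\ell e=(e\cdot U)U$. So $e=\pm e_1$ and $A=aI+\bar\mu e_1e_1^\top$ is constant. ∎

## 3 Convergence of stationary points

We use the following facts on Young measures, see [14]. A bounded sequence $(G_k)$ in $L^2$ has a subsequence generating probability measures $(\nu_x)_{x\in\Omega}$ with finite second moments. For continuous $\Phi$, the functions $\Phi(G_k)$ converge weakly in $L^1$ to $\int\Phi\,d\nu_x$ whenever they are equi-integrable. If $\Phi\ge0$ and $\varphi\ge0$ is bounded and continuous, then

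$$\int_\Omega\varphi\int\Phi\,d\nu_x\,dx\le\liminf_{k\to\infty}\int_\Omega\varphi\,\Phi(G_k)\,dx .$$

If a.e. $\nu_x$ is a Dirac mass, the subsequence converges in measure. Finally, by the decomposition lemma [10], a Young measure generated by the gradients of a bounded sequence in $H^1$ is also generated by such a sequence with equi-integrable squared gradients.

**Theorem 3.1.** *Assume (C). Let $h\to0$ along a sequence, and let $A_h\in\mathcal M$ satisfy $r_h(A_h)\to0$. Then a subsequence of $(A_h)$ converges in $L^2(\Omega)^{n,n}$ to a stationary point $A$ of $(P)$. Along it the discrete states and adjoint states converge in $H^1_0(\Omega)$ to those of $A$.*

*The same conclusion holds, with $T$ in place of $T_h$, for every sequence $A_k\in\mathcal M$ with $r(A_k)\to0$.*

*Proof.* Define $w_h$ by (2.1). After passing to a subsequence, $w_h\rightharpoonup w$ in $H_0^1$, $w_h\to w$ in $L^2$, and $(A_h,\nabla w_h)$ generates a Young measure.

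The function $(A,F)\mapsto|A-P_K(A-\gamma A+\gamma M(F))|$ is bounded and continuous on $K\times\mathbb R^{n,2N}$, and it vanishes exactly when $A=\mathcal A(F)$. Since $r_h(A_h)\to0$, the Young measure is carried by the graph of $\mathcal A$. Let $\nu_x$ be its marginal in $F$, with expectation $\mathbb E_x$ and mean $\nabla w(x)$.

The $2\times2$ minors of gradients converge in distributions under weak convergence in $H^1$. Applying this to the sequence from the decomposition lemma shows that $\mathbb E_x$ commutes with these minors for a.e. $x$. This is (2.4).

To obtain (2.3) we use the discrete div–curl argument from [5, Theorem 3.2]. Fix $c$ and put $\psi_h=c\cdot w_h$, $\psi=c\cdot w$. Then $\psi_h=T_h(A_h,g_h)$, where $g_h\to g$ in $H^{-1}(\Omega)$ because the states converge in $L^2$. The fluxes $j_h=A_h\nabla\psi_h$ converge weakly in $L^2$ to $j(x)=\mathbb E_x[\mathcal A(F)Fc]$, and $-\operatorname{div}j=g$.

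Let $0\le\varphi\in C_0^\infty(\Omega)$. The Lagrange interpolant of $\varphi\psi_h$ differs from $\varphi\psi_h$ by $O(h)$ in $H^1$. Using it as a test function gives

$$\int_\Omega\varphi\,j_h\cdot\nabla\psi_h\,dx=\langle g_h,\varphi\psi_h\rangle-\int_\Omega\psi_h\,j_h\cdot\nabla\varphi\,dx+O(h)\ \longrightarrow\ \int_\Omega\varphi\,j\cdot\nabla\psi\,dx .$$

The integrand on the left is nonnegative. Hence $\mathbb E_x[\mathcal A(F)Fc\cdot Fc]\le j(x)\cdot\nabla\psi(x)$ for a.e. $x$. Letting $c$ run through a countable dense set, we obtain (2.3) for a.e. $x$ and all $c$.

By Proposition 2.1, a.e. $\nu_x$ is a Dirac mass. So $A_h\to A:=\mathcal A(\nabla w)$ in measure, and hence in $L^2$. Moreover $j=A\nabla\psi$, so that $\psi=T(A,g)$. Thus $w$ is formed from the states and adjoint states of $A$, and $A$ is stationary. Finally,

$$a\|\nabla(\psi_h-\psi)\|^2\le\langle g_h,\psi_h\rangle-2(A_h\nabla\psi,\nabla\psi_h)+(A_h\nabla\psi,\nabla\psi)\to0.\tag{3.1}$$

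The last assertion is proved in the same way, with no need for interpolation. ∎

**Remark 3.2.** (a) For fixed $h$, the projected steepest descent method with the Armijo rule, started at a piecewise constant element of $\mathcal M$, stays in a compact finite-dimensional set. Its accumulation points are stationary [2, Section 2.3], so it reaches any tolerance $r_h\le\varepsilon_h$ with $\varepsilon_h>0$. Under (C), Theorem 3.1 applies to its outputs whenever $\varepsilon_h\to0$.

(b) The bound $b\le9a$ was used only through $\bar\mu\le8a$. For $n=2$ or $N=1$ the conclusion therefore holds for every $b$, provided the weak limits of the states and adjoint states satisfy $\lambda_{\max}\big(\sum_i\nabla y^{(i)}\otimes\nabla p^{(i)}\big)\le9a\gamma$ a.e.

## 4 Spurious local minima

In this section $\Omega=(-1,1)^2$, $N=1$ and $b>9a$. We insert a node near the obtuse corner of a triangle with angles $30^\circ,30^\circ,120^\circ$ and find a nontrivial stable solution of the optimality system at that node. We then place such solutions in a fixed fraction of the elements and correct them to an exact solution of the whole system.

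Put $m=\frac{a+b}2$ and $d=\frac{b-a}2$. On the open set $\{\ell>b\}\subset\mathbb R^{2,2}$ the map $\Sigma$ is smooth. There $\mathcal A=mI+d(2ee^\top-I)$, so that

$$\mathcal A\xi=m\xi+d\frac{|\xi|}{|\eta|}\eta,\qquad\mathcal A\eta=m\eta+d\frac{|\eta|}{|\xi|}\xi.\tag{4.1}$$

We also use the function

$$W(F):=\max_{A\in K}\Big(A\cdot M(F)-\frac12|A|^2\Big).$$

The maximum is attained only at $\mathcal A(F)$. Hence $W\in C^1$, with $\partial_UW=2\mathcal AU$ and $\partial_VW=-2\mathcal AV$. The projection inequality gives

$$\tfrac12|A|^2-A\cdot M(F)+W(F)\ge\tfrac12|A-\mathcal A(F)|^2\qquad\text{for all }A\in K,\tag{4.2}$$

with equality for $A=\mathcal A(F)$.

Let $\mathcal G$ be the open set of matrices that have a neighbourhood in which

$$(\Sigma(F)-\Sigma(\tilde F))\cdot(F-\tilde F)\ge\frac a2|F-\tilde F|^2 .$$

**Lemma 4.1.** *If $U\cdot V=0$, then $F=(U,V)\in\mathcal G$. If in addition $\ell>b$, then $D\Sigma(F)H\cdot H\ge a|H|^2$ for all $H$.*

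*Proof.* If $U=0$, then $\ell=0$ and $\mathcal A=aI$ near $F$. Otherwise we may assume $F=(\sigma e_1,\tau e_2)$ with $\sigma>0$. Near $F$, both $\ell$ and $ee^\top$ are smooth. Along a segment with direction $H$, the derivative of $\Sigma\cdot H$ is a.e. equal to

$$a|H|^2+\mu\,D(ee^\top F)H\cdot H+\mu'\,(D\ell\,H)(ee^\top F\cdot H),$$

with $\mu\in[0,b-a]$ and $\mu'\in[0,1]$. At the given point,

$$D\ell\,H=2\sigma H_{11},\qquad De\,H=\frac{\sigma H_{21}-\tau H_{12}}{\sigma^2+\tau^2}\,e_2 .$$

So the coefficients of $\mu$ and $\mu'$ there are

$$H_{11}^2+H_{12}^2+\frac{\sigma^2H_{21}^2-\tau^2H_{12}^2}{\sigma^2+\tau^2}\ge0\qquad\text{and}\qquad2\sigma^2H_{11}^2\ge0 .$$

Both quadratic forms depend continuously on the point, and the claims follow. ∎

Let

$$k_1=\tfrac12(1,-\sqrt3)^\top,\qquad k_2=\tfrac12(-1,-\sqrt3)^\top,\qquad k_3=-k_1-k_2=\sqrt3\,e_2 .$$

The next lemma is the only place where $b>9a$ is used.

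**Lemma 4.2.** *There are $\rho>0$ and $t>1$ such that, with $c_0=(0,\rho t)^\top$, the matrices*

$$F_0=F_3=\tfrac\rho2(e_1,\sqrt3e_2),\qquad F_i=F_0+k_ic_0^\top\quad(i=1,2)$$

*lie in $\{\ell>b\}$ and satisfy:*

*(i) $\sum_{i=1}^3\Sigma(F_i)^\top k_i=0$;*

*(ii) $D\Sigma(F_i)(k_ic^\top)\cdot k_ic^\top\ge a|c|^2$ for $c\in\mathbb R^2$ and $i=1,2$;*

*(iii) $\mathcal A(F_i)e_1\cdot e_1<b$ for $i=1,2$.*

*Proof.* Let $r(t)=\sqrt{t^2-t+1}$ and

$$\Gamma(t)=2mt-d\Big(\frac32+r+(t-1)r'\Big).$$

For $t\ge1$ we have $0<r'<1$, $t-1<r$ and $r''=(1-r'^2)/r$. Hence $(t-1)r''\le2(1-r')$, and

$$\Gamma'=2m-d\big(2r'+(t-1)r''\big)\ge2a,\qquad\Gamma(1)=\frac{9a-b}4<0 .$$

Let $t>1$ be the zero of $\Gamma$.

Write $F_i=(U_0,V_i)$. For $F_1$ we have $\xi=\rho(tk_1-k_2)$ and $\eta=\rho(1-t)k_1$. Since $k_1\cdot k_2=\frac12$, it follows that

$$|\xi|=\rho r,\qquad k_1\cdot\xi=\rho(t-\tfrac12)=\rho rr',\qquad\ell=\tfrac{\rho^2}2(t-1)(r-t+\tfrac12)>0 .$$

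The reflection $x_1\mapsto-x_1$ maps $k_1,V_1,U_0$ to $k_2,V_2,-U_0$, and therefore conjugates $M(F_1)$ to $M(F_2)$. Fix $\rho$ so large that all $F_i$ lie in $\{\ell>b\}$. Then $\mathcal A(F_0)=\operatorname{diag}(b,a)$.

By the reflection, the first component of the sum in (i) vanishes. The second component equals $2k_1\cdot(\mathcal A(F_1)V_1-aV_0)$. By (4.1) and $2V_1=\xi-\eta$, this is

$$\rho\Big[m(t-\tfrac12)-dr-m(1-t)-d(t-1)r'+\tfrac32a\Big]=\rho\,\Gamma(t)=0.\tag{4.3}$$

In (ii) the mixed derivatives of $W$ cancel, so that

$$D\Sigma(F_i)(k_ic^\top)\cdot k_ic^\top=\tfrac12c_1^2\,\partial_U^2W(F_i)[k_i,k_i]-\tfrac12c_2^2\,\partial_V^2W(F_i)[k_i,k_i].$$

The function $W-a|U|^2$ is a maximum of functions convex in $U$. Hence the first term is at least $ac_1^2$. The computation of $\rho\Gamma(t)$ in (4.3) is valid for nearby $t$. Differentiating it shows that the second term equals $\frac12\Gamma'(t)c_2^2\ge ac_2^2$.

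Finally, both components of $V_1$ are nonzero. So $e_1$ is not an eigenvector of $M(F_1)$ or $M(F_2)$, which gives (iii). ∎

Call a triangle $T$ *special* if its barycentric coordinates $\lambda_i$ have gradients $k_i/s_T$ for some $s_T\ne0$. Uniform refinement divides a special triangle into four special triangles.

For small $\theta>0$, insert into a special triangle the node with barycentric coordinates

$$(\theta_1,\theta_2,\theta_3)=(\theta,\theta,1-2\theta).$$

The subtriangle $T_i$ adjacent to the side $\{\lambda_i=0\}$ has area $\theta_i|T|$. Let $\varphi_T$ be $s_T\theta$ times the hat function of the new node. Its gradient on $T_i$ is $k_i^\theta$, where

$$k_1^\theta=k_1,\qquad k_2^\theta=k_2,\qquad k_3^\theta=\frac\theta{1-2\theta}k_3 .$$

Any continuous piecewise linear pair of functions on the divided triangle has gradients $H+k_i^\theta c^\top$ for some $H\in\mathbb R^{2,2}$ and $c\in\mathbb R^2$.

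**Lemma 4.3.** *There is a smooth function $c(\theta,F)$ near $(0,F_0)$, with $c(0,F_0)=c_0$, such that $F_i(\theta,F):=F+k_i^\theta c(\theta,F)^\top$ satisfies*

$$\sum_{i=1}^3\Sigma(F_i(\theta,F))^\top k_i=0.\tag{4.4}$$

*Put $\Sigma_\theta(F):=\sum_i\theta_i\Sigma(F_i(\theta,F))$. There is $\delta>0$ such that the following hold for all sufficiently small $\theta>0$.*

*(i) $\Sigma_\theta(F)\ne\Sigma(F)$ whenever $|F-F_0|\le\delta$.*

*(ii) If $|\tilde F_i-F_i|\le\delta$ and $H_i=H+k_i^\theta c^\top$ for $i=1,2,3$, then*

$$\sum_i\theta_i\,D\Sigma(\tilde F_i)H_i\cdot H_i\ge\frac a2\sum_i\theta_i|H_i|^2 .$$

*Proof.* Lemma 4.2 (i) says that (4.4) holds at $(\theta,F,c)=(0,F_0,c_0)$. By Lemma 4.2 (ii), the derivative with respect to $c$ at this point has positive definite symmetric part. The implicit function theorem provides $c(\theta,F)$.

The map $\Sigma_\theta(F)$ is smooth in $(\theta,F)$, and $\Sigma_0=\Sigma$. Moreover,

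$$\partial_\theta\Sigma_\theta(F_0)\big|_{\theta=0}=\Sigma(F_1)+\Sigma(F_2)-2\Sigma(F_0)+D\Sigma(F_0)(k_3c_0^\top).$$

Moving $F_0$ in the direction $k_3c_0^\top$ changes neither $U$ nor $\mathcal A$. The $(1,1)$ entry of this derivative is therefore $\frac\rho2\sum_{i=1}^2(\mathcal A(F_i)e_1\cdot e_1-b)<0$. This proves (i).

For $i=1,2$, Lemma 4.2 (ii) and Young's inequality give

$$D\Sigma(F_i)H_i\cdot H_i\ge\tfrac{3a}4|H_i|^2-C|H|^2,$$

with $C$ independent of $\theta$. For $i=3$ we use Lemma 4.1. Since $H=\sum_i\theta_iH_i$, we have $|H|^2\le\sum_i\theta_i|H_i|^2$. Thus

$$\sum_i\theta_i\,D\Sigma(F_i)H_i\cdot H_i\ge\Big(\frac{3a}4-2C\theta\Big)\sum_i\theta_i|H_i|^2 .$$

Now (ii) follows from the continuity of $D\Sigma$. ∎

We next choose a background pair $w^0=(u^0,v^0)$. Let $u^0\in C_0^\infty(\Omega)$ equal $\rho x_1/2$ on $(-\frac12,\frac12)^2$. Take $\chi,\psi\in C_0^\infty(-\frac12,\frac12)$ with $\chi=1$ and $\psi'=\sqrt3\rho/2$ near $0$, and set

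$$v^0(x)=\varepsilon\chi(x_1)\psi(x_2/\varepsilon).$$

The values of $\nabla w^0$ lie within $O(\varepsilon)$ of a compact subset of $\{U\cdot V=0\}$ that does not depend on $\varepsilon$. By Lemma 4.1 we can fix $\varepsilon$ so that $\nabla w^0(\bar\Omega)\subset\mathcal G$. Also $\nabla w^0=F_0$ on an open disc $B$ around the origin.

Choose a closed special triangle $\omega\subset B$. At each of its vertices attach two short outward segments, and complete this configuration to a triangulation $\mathcal T^0$ of $\Omega$. We arrange that $\omega\in\mathcal T^0$ and that at least four pairwise nonparallel edges end at each vertex of $\omega$.

Replacing $\Sigma$ by $\Sigma_\theta$ in $\omega$ creates flux jumps. Those of the state can be absorbed in $f\in H^{-1}$. Those of the adjoint state must be removed, because we need $z\in L^2$.

**Lemma 4.4.** *For small $\theta>0$ there is $w^\theta\in C(\bar\Omega)^2$, zero on $\partial\Omega$ and smooth on each closed triangle of $\mathcal T^0$, with the following properties. We have $\|\nabla(w^\theta-w^0)\|_{L^\infty}\to0$ as $\theta\to0$, and the field*

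$$S=(S^1,S^2):=\begin{cases}\Sigma_\theta(\nabla w^\theta)&\text{in }\omega,\\ \Sigma(\nabla w^\theta)&\text{in }\Omega\setminus\omega\end{cases}$$

*satisfies $\operatorname{div}(S^1-S^2)\in L^\infty(\Omega)$.*

*Proof.* For any pair with the stated smoothness, $S$ is Lipschitz on each triangle. So it suffices to remove the jumps of the normal component of $S^1-S^2$ across edges.

Let $\nu$ be a unit vector, and change the vectors $\xi_0,\eta_0$ belonging to $F_0$ by $\alpha\nu,\beta\nu$. By (4.1), $\nu\cdot\mathcal A\eta$ changes to first order by $Q_1(\nu)\alpha+Q_2(\nu)\beta$, where

$$Q_1(\nu)=d\rho^{-2}(\nu\cdot\xi_0^\perp)^2,\qquad Q_2(\nu)=m|\nu|^2+d\rho^{-2}(\nu\cdot\xi_0)(\nu\cdot\eta_0)\ge a|\nu|^2 .$$

Here $\perp$ denotes rotation by $90^\circ$, and $|\xi_0|=|\eta_0|=\rho$.

*Step 1: Vertices.* Take a vertex of $\omega$ as the origin. Let $\nu_1,\dots,\nu_J$ be the unit normals of the edges ending there, oriented counterclockwise. Consider the finite-dimensional space of continuous pairs $\phi$ that are linear in each sector between these edges.

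Assign to $(\theta,\phi)$ the $J$ jumps produced by the gradient $F_0+\nabla\phi$, using $\Sigma_\theta$ in the sector of $\omega$. This map is smooth near $(0,0)$ and vanishes at $(0,0)$. The range of its derivative with respect to $\phi$ at this point consists of the vectors

$$\big(Q_1(\nu_j)\alpha_j+Q_2(\nu_j)\beta_j\big)_{j=1}^J\qquad\text{with}\qquad\sum_j\alpha_j\nu_j=\sum_j\beta_j\nu_j=0 .$$

Suppose $(\zeta_j)$ is orthogonal to this range. Then there are linear forms $l_1,l_2$ on $\mathbb R^2$ with $\zeta_jQ_i(\nu_j)=l_i(\nu_j)$ for $i=1,2$ and all $j$. The cubic form $Q_1l_2-Q_2l_1$ vanishes on four distinct lines, and hence identically. Since $Q_2$ is definite and $Q_1$ is a nonzero square, this forces $l_1=l_2=0$. Thus $\zeta=0$.

The derivative is therefore surjective. The implicit function theorem gives pairs $\phi^\theta\to0$ for which all $J$ jumps vanish.

*Step 2: Edges.* At each vertex of $\omega$, multiply $\phi^\theta$ by a fixed cutoff that equals one near the vertex. Choose the supports in disjoint discs inside $B$ that meet only the edges ending at the respective vertex. Add the three products to $w^0$.

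Jumps now remain only on edges $E$ that end at a vertex of $\omega$. On such an edge the jump is smooth and tends to zero in $C^1$ as $\theta\to0$. It is supported in a fixed compact segment $E'\subset E\cap B$ that contains no endpoint of $E$.

Choose a triangle other than $\omega$ adjacent to $E$, with tangential coordinate $x'$ and inward normal coordinate $x''$. On this triangle add

$$\tfrac12\beta(x')\,x''\,\tilde\chi(x'')\,(1,-1),$$

where $\beta$ is supported in $E'$. The fixed cutoff $\tilde\chi$ equals one near $0$, and its support is so small that the correction is supported in $B$ and away from all other edges.

On $E$ this leaves the pair and $\xi$ unchanged, and changes $\eta$ on one side by $\beta\nu$. Since $Q_2(\nu)\ge a$, the implicit function theorem, with $x'$ and $\theta$ as parameters, gives a smooth $\beta$ that cancels the jump. It vanishes wherever the jump does, and it tends to zero in $C^1$. Treating each edge in this way yields $w^\theta$. ∎

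From now on $\theta>0$ is fixed and $w=(u,v):=w^\theta$. We take $\theta$ so small that Lemma 4.3 applies and that:

- outside $\omega$, the values of $\nabla w$ lie in a compact subset of $\mathcal G$;
- in $\omega$, we have $|\nabla w-F_0|\le\delta/2$ and $|F_i(\theta,\nabla w)-F_i|\le\delta/2$ for $i=1,2,3$.

Define

$$y:=u+v,\qquad f:=-\operatorname{div}(S^1+S^2)\in H^{-1}(\Omega),\qquad z_0:=\operatorname{div}(S^1-S^2)\in L^\infty(\Omega).\tag{4.5}$$

Refine $\mathcal T^0$ uniformly any number of times, and call the resulting triangles *cells*. Divide each cell in $\omega$ into three as described above. This gives a quasi-uniform sequence $(\mathcal T_h)$. Let $I_hw$ be the nodal interpolant of $w$ that is linear on each cell, and put

$$w_h^*:=I_hw+\sum_{\text{cells }T\subset\omega}c(\theta,\nabla I_hw|_T)\,\varphi_T\in X_h^2 .$$

Let $S_h$ be the cellwise mean of $\Sigma(\nabla w_h^*)$. It equals $\Sigma_\theta(\nabla I_hw)$ in $\omega$ and $\Sigma(\nabla I_hw)$ elsewhere. Let $\Pi_h$ be the orthogonal projection of $L^2(\Omega)^{2,2}$ onto $\nabla X_h^2$. Then

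$$\|w_h^*-w\|_{L^\infty}+\|S_h-S\|_{L^\infty}\le Ch,\qquad\Pi_h\big(\Sigma(\nabla w_h^*)-S_h\big)=0.\tag{4.6}$$

The estimate holds because $w$ is smooth on each triangle of $\mathcal T^0$. For the identity, note that on a cell $T\subset\omega$ the field $\Sigma(\nabla w_h^*)-S_h$ is orthogonal to constants. It is also orthogonal to every $\nabla\varphi_Tc^\top$, by (4.4) and $\theta_ik_i^\theta=\theta k_i$. On the other cells it vanishes.

By Lemma 4.3 (ii) and the definition of $\mathcal G$, there is $\delta'>0$ with the following property for all small $h$. Any $w_h,\tilde w_h$ in the convex set

$$\mathcal N_h:=\{w_h\in X_h^2:\|\nabla(w_h-w_h^*)\|_{L^\infty}\le\delta'\}$$

satisfy, on every cell $T$,

$$\int_T\big(\Sigma(\nabla w_h)-\Sigma(\nabla\tilde w_h)\big)\cdot\nabla(w_h-\tilde w_h)\,dx\ge\frac a2\int_T|\nabla(w_h-\tilde w_h)|^2dx.\tag{4.7}$$

The gradients of elements of $\mathcal N_h$ lie in a fixed ball. Let $\Lambda\ge a$ be a Lipschitz constant for $\Sigma$ and $\mathcal A$ on that ball.

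The next lemma adapts Gröger's contraction argument [11]; see [3, Section 8.6] for a linear discrete counterpart. We use the theorem of Rannacher and Scott [17]: on quasi-uniform triangulations of a convex polygon, the Ritz projection for the Laplacian onto $X_h$ is bounded in $W^{1,q}_0$ for $2\le q\le\infty$, uniformly in $h$.

**Lemma 4.5.** *There are $q>2$ and $C$ with the following property. Let $L>0$, and let $h$ be sufficiently small, depending on $L$. For each $g\in X_h$ with $\|g\|\le Lh$ there is $w_h(g)=(u_h,v_h)\in\mathcal N_h$, depending continuously on $g$, such that $A_h(g):=\mathcal A(\nabla w_h(g))$ satisfies*

$$u_h+v_h=T_h(A_h(g),f),\qquad u_h-v_h=T_h(A_h(g),g-z_0),\tag{4.8}$$

$$\|\nabla(w_h(g)-w_h^*)\|_{L^q}+h^{2/q}\|\nabla(w_h(g)-w_h^*)\|_{L^\infty}\le C(h+\|g\|).\tag{4.9}$$

*Proof.* Let $G=\nabla T(I,g)$. By $H^2$ regularity on the square, $\|G\|_{L^4}\le C\|g\|$. With $S_g=S+\frac12(G,-G)$, the system (4.8) is equivalent to $\Pi_h(\Sigma(\nabla w_h)-S_g)=0$. We therefore seek a fixed point of

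$$\nabla w_h\longmapsto\Pi_h\big(\nabla w_h-\lambda(\Sigma(\nabla w_h)-S_g)\big),\qquad\lambda=\frac a{2\Lambda^2}.\tag{4.10}$$

For $2\le q\le4$ and fields $H$ that are constant on the triangles of $\mathcal T_h$, define

$$|H|_q^q:=\sum_{\text{cells }T}|T|\Big(\frac1{|T|}\int_T|H|^2dx\Big)^{q/2}.$$

Since $\theta$ is fixed, this norm is equivalent to the $L^q$ norm, uniformly in $h$. By (4.7), the map $\nabla w_h\mapsto\nabla w_h-\lambda\Sigma(\nabla w_h)$ on $\mathcal N_h$ contracts the $L^2$ norm on each cell by the factor

$$\kappa=\Big(1-\frac{a^2}{4\Lambda^2}\Big)^{1/2}<1 .$$

So it contracts $|\cdot|_q$ by the same factor.

On the square, $\Delta:W_0^{1,4}\to W^{-1,4}$ is an isomorphism, as one sees by odd reflection. Together with [17], this shows that $\Pi_h$ is uniformly bounded in $L^4$, and hence in $L^q$ for $2\le q\le4$. Thus $\Pi_h$ has norm one for $|\cdot|_2$ and uniformly bounded norm for $|\cdot|_4$. By the Riesz–Thorin theorem for vector-valued spaces [1, Theorem 5.1.2], its norm for $|\cdot|_q$ is at most $C^{2-4/q}$. Fix $q\in(2,4]$ with $C^{2-4/q}\kappa<1$.

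Now (4.10) has Lipschitz constant less than one on $\mathcal N_h$, uniformly in $h$. By (4.6) it moves $\nabla w_h^*$ by at most $C(h+\|g\|)$. The inverse estimate $\|H\|_{L^\infty}\le Ch^{-2/q}|H|_q$ shows that, for any fixed $C'$ and small $h$, the ball of radius $C'(1+L)h$ around $w_h^*$ lies in $\mathcal N_h$. For $C'$ large enough this ball is mapped into itself. Banach's fixed point theorem gives $w_h(g)$, its continuity in $g$, and (4.9). ∎

We write $y_h(g)=T_h(A_h(g),f)$.

**Lemma 4.6.** *There is $c_*>0$, independent of $h$ and $g$, with the following property. Let $w_h(g)=(u_h,v_h)$ be as in Lemma 4.5, let $A\in\mathcal M$, and put $\phi=T_h(A,f)-y_h(g)$. If $(u_h,v_h+\phi)\in\mathcal N_h$, then*

$$\frac12\|A\|^2-\frac12\|A_h(g)\|^2+(g-z_0,\phi)\ge c_*\|A-A_h(g)\|^2 .$$

*Proof.* Write $A_h=A_h(g)$, $w_h=w_h(g)$ and $\tilde w_h=(u_h,v_h+\phi)$. The state equations give

$$\int_\Omega A\cdot M(\nabla\tilde w_h)\,dx=\langle f,u_h-v_h-\phi\rangle,\qquad\int_\Omega A_h\cdot M(\nabla w_h)\,dx=\langle f,u_h-v_h\rangle .$$

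Hence (4.2) implies

$$\frac12\|A\|^2-\frac12\|A_h\|^2\ge-\langle f,\phi\rangle+\int_\Omega\big(W(\nabla w_h)-W(\nabla\tilde w_h)\big)dx+\frac12\|A-\mathcal A(\nabla\tilde w_h)\|^2 .$$

We integrate $\partial_VW=-2\mathcal AV$ along the segment from $w_h$ to $\tilde w_h$ and use (4.7). This shows that the integral on the right is at least $2(A_h\nabla v_h,\nabla\phi)+\frac a2\|\nabla\phi\|^2$. By (4.8),

$$2(A_h\nabla v_h,\nabla\phi)=\langle f,\phi\rangle-(g-z_0,\phi).$$

So the left side of the assertion is at least $\frac a2\|\nabla\phi\|^2+\frac12\|A-\mathcal A(\nabla\tilde w_h)\|^2$. The claim follows because $\|\mathcal A(\nabla\tilde w_h)-A_h\|\le\Lambda\|\nabla\phi\|$. ∎

Following [5], we say that $A_h$ *Hd-converges* to $A\in\mathcal M$ if, for every $g\in H^{-1}(\Omega)$,

$$T_h(A_h,g)\rightharpoonup T(A,g)\ \text{ in }H_0^1(\Omega),\qquad A_h\nabla T_h(A_h,g)\rightharpoonup A\nabla T(A,g)\ \text{ in }L^2(\Omega)^2 .$$

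By [5, Theorem 3.2], every sequence $(A_h)$ in $\mathcal M$ with $h\to0$ has an Hd-convergent subsequence.

**Theorem 4.7.** *Let $\Omega=(-1,1)^2$, $N=1$ and $b>9a$. There exist a quasi-uniform sequence of triangulations, $f\in H^{-1}(\Omega)$, $z_0\in L^\infty(\Omega)$, $A^\dagger\in\mathcal M$ and $c_*>0$ such that the following holds for every $\gamma>0$ and the data*

$$z=T(A^\dagger,f)+\gamma z_0 .$$

*For all sufficiently small $h$, depending on $\gamma$, there is a stationary point $A_h$ of $(P_h)$ such that:*

*(i) $J_h(A)\ge J_h(A_h)+c_*\gamma\|A-A_h\|^2$ for all $A\in\mathcal M$ in an $L^2$ neighbourhood of $A_h$, which may depend on $h$;*

*(ii) no Hd-limit of a subsequence of $(A_h)$ is stationary for $(P)$;*

*(iii) no subsequence of $(A_h)$ converges strongly in $L^2(\Omega)^{2,2}$.*

*Proof.* Take $y,f,z_0$ from (4.5) and put $z=y+\gamma z_0$. The matrix $A^\dagger$ is identified in Step 3.

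*Step 1: Existence.* By (4.6) and (4.9), $\|y_h(0)-y\|\le C_0h$ with a fixed $C_0>0$. Let $L=C_0/\gamma$ and $\|g\|\le Lh$. For small $h$, (4.9) allows us to apply Lemma 4.6 at $g$ with $A=A_h(0)$, and at $0$ with $A=A_h(g)$. Adding the two inequalities gives

$$(g,y_h(g)-y_h(0))\le0 .$$

Let $\pi_h$ be the $L^2$ projection onto $X_h$, and put $\Phi(g)=\gamma g-y_h(g)+\pi_hy$. For $\|g\|=Lh$ we obtain

$$(\Phi(g),g)\ge\gamma\|g\|^2-C_0h\|g\|=0 .$$

By Brouwer's theorem, $\Phi$ has a zero $g_h$ with $\|g_h\|\le Lh$. Set $A_h=A_h(g_h)$, $w_h=(u_h,v_h)=w_h(g_h)$ and $y_h=y_h(g_h)$. Then

$$(y_h-z,\phi)=\gamma(g_h-z_0,\phi)\qquad\text{for all }\phi\in X_h.\tag{4.11}$$

By (4.8), $\gamma(u_h-v_h)$ is the adjoint state of $A_h$. Since $A_h=\mathcal A(\nabla w_h)$, the matrix $A_h$ is stationary.

*Step 2: Local minimality.* For $A\in\mathcal M$ and $\phi=T_h(A,f)-y_h$, equation (4.11) gives

$$J_h(A)-J_h(A_h)=\frac12\|\phi\|^2+\gamma\Big(\frac12\|A\|^2-\frac12\|A_h\|^2+(g_h-z_0,\phi)\Big).$$

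For small $h$, (4.9) shows that $w_h$ is an interior point of $\mathcal N_h$. For fixed $h$, $\phi\to0$ in $X_h$ as $A\to A_h$ in $L^2$. Thus Lemma 4.6 proves (i).

*Step 3: The limit.* By (4.6) and (4.9), $w_h\rightharpoonup w$ in $H_0^1$. The fields $\Sigma(\nabla w_h)$ are uniformly bounded, and their cellwise means converge uniformly to $S$. Hence

$$A_h\nabla w_h=\Sigma(\nabla w_h)\rightharpoonup S\quad\text{in }L^2 .$$

On the other hand, Lemma 4.3 (i) gives

$$S=\Sigma_\theta(\nabla w)\ne\Sigma(\nabla w)\quad\text{throughout }\omega.\tag{4.12}$$

Let a subsequence Hd-converge to $A$. Since $g_h\to0$, passing to the limit in (4.8) yields

$$u+v=T(A,f),\qquad u-v=T(A,-z_0),\qquad A\nabla w=S .$$

In particular $y=T(A,f)$. We take for $A^\dagger$ one such limit obtained with $\gamma=1$.

For any $\gamma$, the state of $A$ is $y$ and its adjoint state is $T(A,y-z)=\gamma(u-v)$. If $A$ were stationary, then $A=\mathcal A(\nabla w)$ and so $S=\Sigma(\nabla w)$. This contradicts (4.12) and proves (ii).

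If a subsequence of $(A_h)$ converged in $L^2$, we could pass to the limit in (4.8) directly. The computation (3.1) would then give $\nabla w_h\to\nabla w$ in $L^2$. Again $S=\Sigma(\nabla w)$ would follow, and this proves (iii). ∎

**Remark 4.8.** Theorems 3.1 and 4.7 settle the question in two dimensions over the class of all regular mesh families. The meshes of Theorem 4.7 are specially built, so the theorem says nothing about the uniform mesh used in the computations of [5], where $b/a=20$. We have not shown that the constants in (C) are optimal for $n\ge3$. Nor have we decided whether the undiscretized assertion of Theorem 3.1 holds for $b>9a$, or treated the $H_0^1$ misfit that [5] also admits.
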